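\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\I}[1]{\mathbb I_{\{#1\}}}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\pf}{\noindent\emph{Proof:} }

\begin{document}
\title{On the Limits of Joint Convergence in Learning-Based Dynamic Routing:
The Best Value Function Fit Can Destabilize Two Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent guarantees for learning-based routing state that the queues stay bounded while the approximation weights approach, or stay near, the least-squares fit of the optimal action value function. We show that stability and convergence to this fit can be incompatible for every learning algorithm. In the model of Wu, Zhang and Jin, we construct stabilizable two-server systems in which the best quadratic fit gives the slow server a negative weight and thereby overloads it. Such systems exist at every load once the discount factor $\gamma$ is close to one, and for every $\gamma$ once the load is small. On these systems, any algorithm that keeps the traffic stable has a convergence radius of at least a constant fraction of the norm of the target. If the fit is restricted to nonnegative weights, the best radius compatible with a large mean queue length $M$ is of order $1/M$. Finally, at fixed load, adding constant and linear basis functions reduces the root-mean-square error to $O(1-\gamma)$ as $\gamma\to1$, and the fitted policy is still unstable.
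\end{abstract}

\section{Introduction}

Routing jobs to parallel servers is an old problem of stochastic control whose solution is rarely available in closed form. Reinforcement learning (RL) offers a practical substitute: fit a simple function to the action values and route according to the fit. Since the buffers are unbounded, such a method needs two guarantees. The queues should remain stable, and the weights should approach a good target.

Wu, Zhang and Jin \cite{wzj} study the two guarantees together for semi-gradient SARSA (SGS) with one quadratic basis function per server. Their target $w^*$ is the least-squares fit of the optimal action value function under the invariant distribution of the optimal policy. Their theorem states that the mean queue length is at most some $M<\infty$ and that the weights eventually lie within some mean distance $B<\infty$ of $w^*$. The follow-up work \cite{wyzj}, which to our knowledge contains the strongest statement for this model, asserts stability together with almost sure convergence to $w^*$ for a class of separable bases. We ask how far guarantees of this form can go:
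\begin{enumerate}
\item How small can the radius $B$ be for an algorithm that keeps the traffic stable?
\item If there is an obstacle, does a more accurate approximator remove it?
\end{enumerate}

Two lines of earlier work bear on these questions. The first is the optimal control of queues. Optimal routing to two servers is described by a switching curve \cite{hajek}, and with a common buffer a slow server should idle until the queue passes a threshold \cite{linkumar}. Jali et al.\ \cite{jali} learn such thresholds by policy gradient. These structural results do not directly cover the formulation of \cite{wzj}, which discounts per transition, so we prove the threshold estimates we need. The second line is RL with function approximation. On finite state spaces, variants of linear SARSA converge to a bounded region \cite{gordon,zhang}. The loss of a greedy policy can be bounded by the uniform approximation error \cite{singhyee}, by a mean-square error under concentrability conditions \cite{munos}, or, for state aggregation, by using the invariant distribution of the resulting policy \cite{vanroy}. Without such conditions, approximate evaluation followed by greedy improvement can produce poor policies \cite{bertsekas}. Closest in spirit are Young and Sutton \cite{young}, whose small examples converge to the worst policy because the greedy step relies on fitted values of rarely visited states. That general mechanism is theirs. We are not aware of an earlier result showing that the exact fit of the \emph{optimal} values destabilizes a routing system, or of a lower bound on $B$ valid for all algorithms.

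Our examples have one fast and one slow server. The optimal policy idles the slow server until the fast queue is long. On those rare occasions the fitted quadratic of the fast queue far exceeds the true value. The basis function of the slow server is nonzero only during and shortly after these occasions, so least squares uses it to cancel the excess. Its weight becomes negative, and the fitted policy prefers the slow server. Thus idling, which \cite{wzj} presents as a strength of the approximator, is what corrupts the target.

Theorem~\ref{thm:fit} proves this for monomial bases of every degree $p\ge2$, at any load if $\gamma$ is close to one and for any $\gamma$ if the load is small. It also covers $p=1$ at small load. Theorem~\ref{thm:radius} converts the sign pattern into a lower bound on $B$ that holds even for algorithms that know the model. Theorem~\ref{thm:rich} treats a richer approximator.

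This paper makes three contributions.
\begin{enumerate}
\item We construct stabilizable systems on which no algorithm achieves both stability and convergence to the least-squares weights, with or without a sign constraint on the fit.
\item On these systems, for $p\ge2$, we determine the order of the best trade-off between $B$ and $M$, and the exact radius around $w^*$ inside which the traffic must diverge.
\item We show that instability persists for the full separable quadratic basis at fixed load as $\gamma\to1$, although the approximation error vanishes.
\end{enumerate}

Section~\ref{sec:model} sets up the model and the examples. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:rich} turns to the richer approximator, and Section~\ref{sec:con} concludes.

\section{Modeling and Formulation}\label{sec:model}

We recall the model of \cite{wzj} for two servers, specify our examples, and define the algorithms to which the lower bounds apply.

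\subsection{System modeling}

Jobs arrive in a Poisson stream of rate $\lambda$ and are routed on arrival to one of two exponential servers, with rates $\mu_1=1$ and $\mu_2=\mu$. The state $x=(x_1,x_2)\in\mathbb Z^2_{\ge0}$ counts the jobs at each server. Fix $\kappa\in(0,1/2]$ and put $\eta=\kappa/24$. With $\gamma$ denoting the discount factor, our examples are
\begin{equation}\label{eq:ex}
0<\lambda\le1-\kappa,\qquad \kappa\le\gamma<1,\qquad \mu=\eta\lambda(1-\gamma).
\end{equation}
The fast server alone can carry the traffic, and the slow server alone cannot. The load is $\rho=\lambda/(1+\mu)$. We write
\[
H=\frac1{1-\gamma},\qquad G=\frac H\lambda,\qquad
\Lambda(x)=\lambda+\I{x_1>0}+\mu\I{x_2>0},\qquad \Lb=1+\lambda+\mu\le2 .
\]
Our results require $G$ to be large. With a suitable $\kappa$, this holds for any prescribed $\rho\in(0,1)$ once $\gamma$ is close to one, and for any prescribed $\gamma\in(0,1)$ once $\rho$ is small.

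\subsection{MDP formulation}

Let $t_k$ be the $k$-th transition epoch, with $t_0=0$, and let $x[k]=x(t_k)$. The action $a[k]\in\{1,2\}$ names the server that receives the job if the next transition is an arrival. The stage cost $\|x[k+1]\|_1(t_{k+1}-t_k)$ is discounted by $\gamma^k$. Its mean at state $x$ is $\ell(x)/\Lambda(x)$, where
\[
\ell(x)=\|x\|_1-1+2\lambda/\Lambda(x).
\]
Let $Q^*$ be the optimal action value function and $V=\min_aQ^*(\cdot,a)$.\footnote{The Bellman equation printed in \cite{wzj} places the minimum outside the sum over next states. We use the standard equation.} Costs are nonnegative and there are finitely many actions, so $V$ solves the Bellman equation and every stationary greedy policy is optimal \cite[Ch.~7]{puterman}. Let $e_1,e_2$ be the unit vectors. Define $S_nf(x)=\gamma f(x-e_n)$ if $x_n>0$ and $S_nf(x)=f(x)$ if $x_n=0$. The Bellman equation then reads
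\begin{equation}\label{eq:bell}
\Lb V(x)=\ell(x)+\gamma\lambda\min_aV(x+e_a)+S_1V(x)+\mu S_2V(x).
\end{equation}
Server~2 is a greedy action at $x$ exactly when
\[
D(x):=V(x+e_2)-V(x+e_1)\le0 .
\]
Let $\pi^*$ be any stationary greedy policy, with arbitrary tie-breaking, and let $d^*$ be the invariant distribution of $x[k]$ under it.

Write $y=x+e_a$. For an integer $p\ge1$, the approximator and its mean-square error are
\begin{equation}\label{eq:ls}
\hat Q(x,a;w)=w_1y_1^p+w_2y_2^p,\qquad
\sum_{x,a}d^*(x)\pi^*(a|x)\big(Q^*(x,a)-\hat Q(x,a;w)\big)^2 .
\end{equation}
The basis of \cite{wzj} has $p=2$, and higher degrees are suggested there. Let $w^*$ minimize the error over $\mathbb R^2$. Since \cite{wzj} intends the weights to be positive, we also consider the minimizer $w^+$ over $\mathbb R^2_{\ge0}$.

\subsection{Learning algorithms}

Fix a temperature $\iota>0$, and let $\pi_w(a|x)\propto\exp(-\hat Q(x,a;w)/\iota)$. An \emph{algorithm} is any rule, possibly randomized, that selects $w[k]\in\mathbb R^2$ from the history up to and including $x[k]$ and then draws $a[k]$ from $\pi_{w[k]}(\cdot|x[k])$. It may know $\lambda$, $\mu$ and $Q^*$. After a shift of the index by one, this includes SGS with any step sizes, projection, or rule for skipping updates.

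From a given initial state, an algorithm has \emph{traffic bound} $M$ and \emph{radius} $B$ around a target $v$ if
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\|x(s)\|_1\,ds\le M,\qquad
\limsup_{k\to\infty}\E\|w[k]-v\|\le B,
\]
where $\|\cdot\|$ is the Euclidean norm.

\section{Limits of Joint Convergence}\label{sec:main}

The first theorem locates the two targets, and the second says how closely a stable algorithm can approach them. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $p$ and may change between lines. Primed constants may also depend on the system and on $\iota$.

\begin{thm}[Best-fit weights]\label{thm:fit}
Fix $\kappa$ and $p$, and consider the systems \eqref{eq:ex} in either of the following limits:
\begin{enumerate}[(a)]
\item $p\ge2$ and $G\to\infty$;
\item $p=1$, $\gamma$ is fixed, and $\lambda\to0$.
\end{enumerate}
Then $d^*$, $w^*$ and $w^+$ eventually exist, are unique, and satisfy
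\begin{equation}\label{eq:signs}
w_1^*\ge w_1^+\ge cG,\qquad w_2^*<0=w_2^+ .
\end{equation}
Moreover, $|w_2^*|/\|w^*\|\to1$.
\end{thm}

\begin{thm}[Stability versus radius]\label{thm:radius}
Fix a system \eqref{eq:ex} for which \eqref{eq:signs} holds, and let $v\in\{w^*,w^+\}$.
\begin{enumerate}[(i)]
\item Every algorithm with traffic bound $M<\infty$ satisfies
\[
\liminf_{n\to\infty}\frac1n\sum_{k<n}\PP(\|w[k]-v\|\ge r)\ge\frac\kappa6,
\qquad r=\frac{|v_2|}2+\frac{v_1}{2p(1+24M/\kappa)^{p-1}} .
\]
Hence $B\ge\kappa r/6$, and $w[k]$ does not converge to $v$ even in probability.
\item If $p\ge2$, then for every large $M$ some constant positive weight vector has traffic bound $M$ and radius $|v_2|+C'M^{1-p}$.
\item If $p\ge2$, then for every algorithm, $x_2(t)/t\to\lambda-\mu>0$ almost surely on the event $\limsup_k\|w[k]-w^*\|<|w_2^*|$.
\end{enumerate}
\end{thm}

For the quadratic basis, the radius in \cite[Theorem~1]{wzj} therefore cannot be reduced below $(\kappa/12-o(1))\|w^*\|$. For the target $w^+$, the best radius is of order $1/M$. Parts (ii) and (iii) identify $|w_2^*|=(1-o(1))\|w^*\|$ as the exact pathwise threshold.

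The linear basis with linear cost satisfies Assumption~1 of \cite{wyzj}. By case (b), the conclusion of \cite[Theorem~1]{wyzj} is then out of reach for every algorithm. If the positive floor on the weights in \cite{wyzj} is read as a hypothesis on $w^*$, our examples show that this hypothesis does not follow from stabilizability.

Section~\ref{sub:idle} bounds the thresholds of the optimal policy, and Section~\ref{sub:inv} derives estimates for $d^*$. Sections~\ref{sub:sign} and~\ref{sub:div} prove the two theorems. Through Section~\ref{sub:sign}, $G$ is assumed large in terms of $\kappa$ and $p$.

\subsection{Idling of the slow server}\label{sub:idle}

We bound differences of $V$ by comparison with explicit functions.

\begin{lmm}\label{lem:comp}
Let $f:\mathbb Z^2_{\ge0}\to\mathbb R$ have polynomial growth. Suppose that at every $x$, either $f(x)\ge0$ or $\Lb f(x)\ge\sum_{x'}q(x,x')f(x')$. Here $q(x,\cdot)\ge0$ is supported on $\|x'-x\|_1\le1$ and has total mass at most $\gamma\lambda+1+\mu$. Then $f\ge0$.
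\end{lmm}
\pf
Let $f^-=\max(-f,0)$. Iteration gives $f^-(x)\le\big((\gamma\lambda+1+\mu)/\Lb\big)^n\max_{\|x'-x\|_1\le n}f^-(x')$, which tends to zero.
\qed

We apply the lemma to the difference of two functions that satisfy opposite inequalities, setting the difference to zero outside the region considered. A minimum or maximum over actions is handled by selecting an action that attains it. Write $\Delta_nV(x)=V(x+e_n)-V(x)$, $\theta=2/\kappa^2$ and $z=e^{-\theta/H}$. Then
\begin{equation}\label{eq:z}
\gamma(\lambda z+z^{-1})=\gamma(1+\lambda)+\gamma(z^{-1}-1)(1-\lambda z)\ge\gamma(1+\lambda)+2/H\ge\Lb .
\end{equation}

\begin{lmm}\label{lem:V}
For every $x$,
\begin{align}
0\le V(x)&\le G(1+x_2)+H(1+x_1)/\kappa,\label{eq:V}\\
\Delta_1V(x)&\le(1+x_1)/\kappa,\label{eq:d1}\\
D(x)&\ge\kappa^2Gz^{x_1}/12-2(1+x_1)/\kappa.\label{eq:D0}
\end{align}
\end{lmm}
\pf
The mean stage cost is at most $(1+x_2)/\lambda+x_1$. Route every job to server~1, so that $x_2$ never increases. When $x_1>0$, the mean increment of $x_1$ is at most $-\kappa/2$. Hence the mean increment of $x_1^2$ is always at most $1-\kappa x_1$, and $\sum_k\gamma^k\E x_1[k]\le(H+x_1^2)/\kappa$. This sum is also at most $Hx_1+H^2$, because $x_1[k]\le x_1+k$. The first bound for $x_1\le H$ and the second for $x_1>H$ give \eqref{eq:V}. In particular,
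\begin{equation}\label{eq:kill}
\mu(1-\gamma)V(i,0)\le(1+i)/(12H).
\end{equation}

Subtracting \eqref{eq:bell} at $x$ from \eqref{eq:bell} at $x+e_1$, and using $V\ge0$, gives
\[
\Lb\Delta_1V(x)\le1+\gamma\lambda\max_a\Delta_1V(x+e_a)+\gamma\I{x_1>0}\Delta_1V(x-e_1)+\mu S_2\Delta_1V(x).
\]
The function $(1+x_1)/\kappa$ satisfies the opposite inequality since $1-\lambda\ge\kappa$. This proves \eqref{eq:d1}.

In the same way, \eqref{eq:kill} and $\ell(x+e_2)-\ell(x)\ge1-2\mu/\lambda$ give
\[
\Lb\Delta_2V(x)\ge\frac12-\frac{x_1}{4H}+\gamma\lambda\min_a\Delta_2V(x+e_a)+S_1\Delta_2V(x)+\gamma\mu\I{x_2>0}\Delta_2V(x-e_2).
\]
Let $\psi(i)=\kappa^2Gz^i/12-i/4$, which is decreasing and at least $-i/4$. For $i\ge1$, \eqref{eq:z} yields
\[
\Lb\psi(i)\le-\frac i{4H}+\gamma\lambda\psi(i+1)+\gamma\psi(i-1)-\frac{\mu i}4 .
\]
For $i=0$, we have $\psi(0)(\lambda+\mu-\gamma\lambda z)\le\kappa^2(1+\theta+\eta)/12\le1/4$, and so $\Lb\psi(0)\le\frac12+\gamma\lambda\psi(1)+\psi(0)$. Lemma~\ref{lem:comp} gives $\Delta_2V(x)\ge\psi(x_1)$. Since $D=\Delta_2V-\Delta_1V$, \eqref{eq:D0} follows.
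\qed

Let $K$ be the least value of $x_1$ at which the right side of \eqref{eq:D0} is nonpositive. Then $\kappa^3G/24\le(1+K)e^{\theta K/H}$. Since $G\ge H\ge1$, it follows that
\begin{equation}\label{eq:K}
K\to\infty\ \text{ as }G\to\infty,\qquad K\ge cH,\qquad H\lambda^K\to0\ \text{ as }G\to\infty .
\end{equation}
Put $L=\log(H/\eta)\ge1$.

\begin{prp}\label{prp:thr}
There is $c_0=c_0(\kappa)>0$ such that, with $K_j=\max\{K,c_0(j-1)HL\}$,
\[
D(x)\le0\quad\Longrightarrow\quad x_1\ge K_{x_2+1}.
\]
In particular, $K_j\ge cjH$ for $j\ge1$, and $K_j\ge cjHL$ for $j\ge2$. On the other hand, for each $j\ge0$ we have $D(i,j)<0$ for all large $i$.
\end{prp}
\pf
Let $x=(i,j)$ with $i\ge1$. Subtracting \eqref{eq:bell} at $x+e_1$ from \eqref{eq:bell} at $x+e_2$ gives
\begin{equation}\label{eq:Deq}
\Lb D(x)=\gamma\lambda\big[\max(D(x+e_1),0)+\min(D(x+e_2),0)\big]+\gamma D(x-e_1)+
\begin{cases}\gamma\mu D(x-e_2),&j\ge1,\\-\sigma(i),&j=0.\end{cases}
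\end{equation}
Here, by \eqref{eq:d1} and \eqref{eq:kill},
\[
\sigma(i)=\ell(i+1,0)-\ell(i,1)+\mu\Delta_1V(i,0)+\mu(1-\gamma)V(i,0)
\le2\mu+\frac{\mu(1+i)}\kappa+\frac{1+i}{12H}\le\frac{1+i}H .
\]
On the boundary, \eqref{eq:D0} gives $D(0,j)\ge\kappa^2G/24$.

Put $\omega=\mu/\lambda=\eta/H$ and $N(i)=(1+i)/(\lambda H)$. Then $\sigma\le\lambda N$, $\mu/\omega=\lambda$, and
\[
\Lb N(i)\ge\gamma\lambda\omega N(i)+\gamma N(i-1)+\lambda N(i).
\]
Drop the nonnegative maximum in \eqref{eq:Deq} and apply Lemma~\ref{lem:comp}. This gives $D(i,j)\ge-N(i)\omega^j$ everywhere.

Now fix $j\ge1$. The bracket in \eqref{eq:Deq} is at least $\min_aD(x+e_a)$. Hence, on $\{x_1\ge1,\ x_2\ge j\}$,
\[
\Lb D(x)\ge\gamma\lambda\min_aD(x+e_a)+\gamma D(x-e_1)-\mu N(x_1)\omega^{j-1}.
\]
The function $\kappa^2Gz^{x_1}/24-N(x_1)\omega^{j-1}$ decreases in $x_1$. It satisfies the opposite inequality by \eqref{eq:z} and $\lambda\le1$, and it lies below $D$ at $x_1=0$. So it lies below $D$ on $\{x_2\ge j\}$. Consequently, $D(i,j)\le0$ implies
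\[
\frac{\kappa^2\eta}{24}\,\omega^{-j}\le\frac{1+i}He^{\theta i/H}\le e^{(\theta+1)i/H},
\]
that is, $jL\le(\theta+1)i/H+C$. For every $j\ge0$, $D(i,j)\le0$ also implies $i\ge K\ge cH$. This absorbs the constant $C$ and proves the first claim.

For the last claim, fix the system and let $i\to\infty$. From $(i,j)$, server~1 is busy during the first $i$ epochs, and $|\ell(x[k])-i|\le j+k+1$ for all $k$. Therefore
\[
\frac{V(i,j)}i\to\frac H{\Lb}+\Big(\frac1{1+\lambda}-\frac1{\Lb}\Big)h(j),
\]
where $h(j)$ is the least expected discounted number of epochs with $x_2=0$, starting from $x_2=j$, when server~1 is permanently busy. We have $h(j)\ge(\gamma\mu/\Lb)^j>0$. From $j+1$, the slow queue must reach $j$ before it empties, and this takes at least one epoch. Thus $h(j+1)\le\gamma h(j)<h(j)$, and $D(i,j)/i$ has a negative limit.
\qed

\subsection{Invariant distribution of the optimal policy}\label{sub:inv}

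Let $\nu$ and $\mathcal L$ be the invariant distribution and the generator of the continuous-time process under $\pi^*$. For functions of $(x,a,y)$, the symbols $\PP,\E$ refer to $x\sim d^*$, and $\PP_\nu,\E_\nu$ refer to $x\sim\nu$. In both cases $a\sim\pi^*(\cdot|x)$ and $y=x+e_a$. We write $\E[f;\mathcal E]$ for $\E[f\,\mathbb I_{\mathcal E}]$. By Proposition~\ref{prp:thr},
\begin{equation}\label{eq:y}
y_1\ge1\ \text{ always},\qquad y_1=x_1\ge K_{y_2}\ \text{ on }\{a=2\}.
\end{equation}

\begin{prp}\label{prp:inv}
The distributions $\nu$ and $d^*$ exist and are unique, $d^*=\Lambda\nu/(2\lambda)$, and $d^*(0)\ge\kappa/4$. For $i,j\ge1$,
\begin{gather}
\mu\,\PP_\nu(x_2=j)=\lambda\,\PP_\nu(a=2,y_2=j),\label{eq:cut}\\
\PP(x_1\ge i)\le\lambda^{i-1},\qquad
0<\PP(y_2=j)\le CH\,\PP(a=2,y_2=j)\le Ce^{-cK_j}.\label{eq:tails}
\end{gather}
\end{prp}
\pf
Start from the empty state. The fast queue is dominated by an $M/M/1$ queue that receives all jobs, so $x_1(t)\ge i$ has probability at most $\lambda^i$. The expected number of jobs sent to server~2 by time $t$ is thus at most $\lambda^{K+1}t$, and its expected busy time is at most $\lambda^{K+1}t/\mu$. By \eqref{eq:K}, the expected fraction of time spent at $0$ is at least $\kappa-H\lambda^K/\eta\ge\kappa/2$. Hence $0$ is positive recurrent. It is accessible from every state, so $\nu$ is unique, with $\nu(0)\ge\kappa/2$ and $\PP_\nu(x_1\ge i)\le\lambda^i$.

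Arrivals and departures balance, so $\E_\nu\Lambda=2\lambda$ and $d^*=\Lambda\nu/(2\lambda)$. In particular, $\nu/2\le d^*\le\nu/\lambda$. This gives the bounds on $d^*(0)$ and on the tail of $x_1$.

Equation \eqref{eq:cut} is the flow balance between the levels $x_2=j-1$ and $x_2=j$. On $\{a=2\}$ we have $\Lambda\ge1$, and so $\nu\le2\lambda d^*$. Thus $\PP(x_2=j)\le(2H/\eta)\PP(a=2,y_2=j)$. Adding $\PP(a=2,y_2=j)$ bounds $\PP(y_2=j)$. The exponential bound follows from \eqref{eq:y} and $H\le CK_j$. Finally, by the last part of Proposition~\ref{prp:thr}, a long enough run of arrivals raises $x_2$ to any level. This gives positivity.
\qed

Each moment of $y$ under $\PP$ is therefore bounded in terms of $\kappa$ and its order. Also, $\E_\nu\mathcal LF=0$ for every $F$ of polynomial growth. Deriving inequalities from this identity is a standard device; see, e.g., \cite{kumarkumar}.

\subsection{Signs of the best-fit weights}\label{sub:sign}

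Under $\pi^*$ we have $Q^*(x,a)=V(x)$. The normal equations of \eqref{eq:ls} are thus $Aw=b$, where
\[
A_{mn}=\E[y_m^py_n^p],\qquad b_n=\E[y_n^pV(x)].
\]
The matrix $A$ is positive definite, because $y_1\ge1$ and both $y_2=0$ and $y_2>0$ have positive probability. The next lemma says that the fast queue dominates the slow one, on average, while the slow server is in use.

\begin{lmm}\label{lem:gram}
$A_{22}\le C\min\{H^{1-p},\,H(\lambda+1/K)\}\,A_{12}$.
\end{lmm}
\pf
By \eqref{eq:tails}, $A_{22}\le CH\,\E[y_2^{2p};a=2]$. On $\{a=2\}$ we have $y_2\le Cy_1/H$, which gives the first bound.

For the second, let $\xi(i)=\sum_{l=\max(K-i,1)}^K\lambda^l$ for $i\ge0$, $\xi(-1)=0$, and $\Psi(i)=\sum_{l=0}^{i-1}\xi(l)$. Then $0\le\Psi(i)\le\lambda i/\kappa$ and
\[
\lambda\xi(i)-\xi(i-1)=\lambda\big(\lambda^K-\I{i\ge K}\big).
\]
For $F(x)=\Psi(x_1)x_2^{2p}$, this gives
\[
\mathcal LF(x)\le\lambda\big(\lambda^K-\I{x_1\ge K}\big)x_2^{2p}+2p\lambda\,\pi^*(2|x)\Psi(x_1)(x_2+1)^{2p-1}.
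\]
Put $X=\E_\nu[y_2^{2p};a=2]$ and $Y=\E_\nu[y_1^py_2^p;a=2]$. By \eqref{eq:cut}, $\E_\nu x_2^{2p}=HX/\eta$. Taking expectations, and using $y_2\le Cy_1$ on $\{a=2\}$, we obtain
\[
\E_\nu[x_2^{2p};x_1\ge K]\le CH\lambda^KX+C\lambda Y .
\]
Now $y_2^{2p}\le1+4^px_2^{2p}$, and \eqref{eq:y} gives $\PP_\nu(a=2)\le Y/K$. Hence $X\le Y/K+CH\lambda^KX+C\lambda Y$, and \eqref{eq:K} yields $X\le C(\lambda+1/K)Y$. Since $1\le\Lambda\le2$ on $\{a=2\}$, the same inequality holds under $\PP$ with twice the constant.
\qed

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:fit}:}
In case (a), the minimum in Lemma~\ref{lem:gram} is at most $\min\{1/H,\,H^2/G+H/K\}\le G^{-1/3}+K^{-1/2}$. In case (b), its second entry tends to zero. So $A_{22}=o(A_{12})$ in both cases.

By \eqref{eq:V}, $b_2\le2GA_{22}+CH\,\E[y_1y_2^p]$. For $p\ge2$, the Cauchy--Schwarz inequality gives $\E[y_1y_2^p]\le\sqrt{A_{12}A_{22}}$. For $p=1$, we have $H\E[y_1y_2]=\lambda GA_{12}$. Thus $b_2=o(GA_{12})$ in both cases.

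By stationarity, $b_1\ge\E V=H\,\E[\ell/\Lambda]\ge Hd^*(0)/\lambda\ge\kappa G/4$. Also $A_{11}\le C$. Therefore $b_1/A_{11}\ge cG$, and eventually
\begin{equation}\label{eq:key}
b_2\le\tfrac12A_{12}\,b_1/A_{11}.
\end{equation}
At $w=(b_1/A_{11},0)$, the vector $Aw-b$ has first entry zero and second entry positive. By strict convexity this point is $w^+$. Next, \eqref{eq:key} gives
\[
w_2^*=\frac{A_{11}b_2-A_{12}b_1}{\det A}<0,\qquad
w_1^*=\frac{b_1-A_{12}w_2^*}{A_{11}}\ge w_1^+ .
\]
Finally, $A_{22}|w_2^*|=A_{12}w_1^*-b_2\ge A_{12}w_1^*/2$, so $|w_2^*|/w_1^*\to\infty$.
\qed

\subsection{Behavior of $x[k]$ near the best-fit weights}\label{sub:div}

We first show that the decisions taken when the fast server is empty are enough to overload the slow server.

\begin{lmm}\label{lem:esc}
Suppose that, from some fixed epoch on, a nonanticipating routing rule selects server~2 at state $(0,j)$ with conditional probability at least $\pi_j$, where $\pi_j>0$ and $\pi_j\to1$. Then $x_2(t)/t\to\lambda-\mu$ almost surely.
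\end{lmm}
\pf
Let $s=\lambda/(1-\lambda)$ and $U(x)=x_2-sx_1$. The conditional mean increment of $U$, multiplied by $\Lambda(x)$, is at least
\begin{equation}\label{eq:drift}
s(1-\lambda)-\mu=\lambda-\mu\quad\text{if }x_1>0,\qquad
\lambda-\mu-\lambda(1+s)(1-\pi_j)\quad\text{if }x=(0,j).
\end{equation}
Choose $J$ so that these are at least $(\lambda-\mu)/2$ outside $\mathcal F=\{(0,j):j\le J\}$. The increments of $U$ are bounded, so for small $\epsilon>0$ the process $e^{-\epsilon U(x[k])}$ is a supermartingale until $\mathcal F$ is entered. Since $U\le J$ on $\mathcal F$, from $(0,J')$ with $J'$ large the process avoids $\mathcal F$ forever with probability at least $1/2$. From any state of $\mathcal F$, a run of arrivals routed to server~2 reaches $(0,J')$ with probability bounded away from zero. Hence $\mathcal F$ is visited finitely often almost surely.

The strong law for martingales now gives $x_2[k]\ge U(x[k])\to\infty$, so the bounds \eqref{eq:drift} tend to $\lambda-\mu$ along the path. It also gives $t_n=\sum_{k<n}1/\Lambda(x[k])+o(n)$. Therefore $\liminf_tx_2(t)/t\ge\lambda-\mu$. The matching upper bound holds because server~2 is eventually never idle.
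\qed

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:radius}:}
Let $m(j)=(j+1)^p-j^p$ for $j\ge0$, and $m(-1)=0$. Then
\[
\hat Q(x,2;w)-\hat Q(x,1;w)=w_2m(x_2)-w_1m(x_1).
\]

(i) Let $J=\lfloor24M/\kappa\rfloor$. Suppose that $x=(0,j)$ with $j\le J$, and that $\|w-v\|<r$. Since $1\le m(j)\le p(J+1)^{p-1}$,
\[
w_2m(j)-w_1<-|v_2|m(j)-v_1+2m(j)r\le0 .
\]
So server~2 is selected with probability at least $1/2$. Among the first $n$ epochs, let $T_0,T_1,T_2,T_3$ be the expected numbers of those with, respectively,
\[
x_1=0;\qquad x_1=0,\ x_2>J;\qquad x_1=0,\ x_2\le J,\ a=2;\qquad\|w[k]-v\|\ge r .
\]
We have shown that $T_0\le T_1+2T_2+T_3$.

The mean increment of $x_1$ is at most $1$ when $x_1=0$ and at most $-\kappa/2$ otherwise. Since $x_1[n]\ge0$, we get $T_0\ge\kappa n/3-O(1)$.

An epoch counted in $T_1$ has mean length at least $1/(2\lambda)$. Also, $t_n$ is at most the $n$-th arrival time, so $\E\max(t_n-n/\lambda,0)\le\sqrt n/\lambda$. By Markov's inequality,
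\[
T_1\le2\lambda\int_0^{n/\lambda}\PP(x_2(t)>J)\,dt+2\sqrt n\le\frac{2Mn}{J+1}+o(n)\le\frac{\kappa n}{12}+o(n).
\]

The bounded quantity $\min(x_2,J+1)$ rises with probability at least $\lambda/(\lambda+\mu)$ at each epoch counted in $T_2$. It falls with probability at most $\mu/(\lambda+\mu)$ at any epoch. Thus $T_2\le\mu n/\lambda+O(1)\le\kappa n/24+O(1)$. Together these bounds give $T_3\ge\kappa n/6-o(n)$.

(ii) We use the Lyapunov argument of \cite{wzj}. Take $w=(v_1,\epsilon)$ with $0<\epsilon\le1$, and put $u_n=w_nm(x_n)$. The softmax rule satisfies
\[
\sum_a\pi_w(a|x)u_a\le\min_au_a+\iota\le\frac{u_1+\mu u_2}{1+\mu}+\iota .
\]
Since $\rho<1$, the continuous-time drift of $w_1x_1^p+w_2x_2^p$ is at most
\[
\lambda\iota+\sum_n\mu_nw_n\big(\rho\,m(x_n)-m(x_n-1)\big)\le C'-c'\epsilon\|x\|_1^{p-1}.
\]
Integration and Jensen's inequality give the traffic bound $C'\epsilon^{-1/(p-1)}$. The radius is $|v_2|+\epsilon$. Taking $\epsilon$ to be a suitable multiple of $M^{1-p}$ proves the claim.

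(iii) On the stated event there are positive integers $n,W$ such that $|w_1[k]|\le W$ and $w_2[k]\le-1/W$ for all $k\ge n$. Fix $n$ and $W$, and modify the routing so that, from epoch $n$ on, server~2 is selected forever once these inequalities fail. Lemma~\ref{lem:esc} applies to the modified rule with
\[
\pi_j=\big(1+e^{(W-m(j)/W)/\iota}\big)^{-1}.
\]
The two rules agree on the paths where the inequalities never fail. A countable union over $n$ and $W$ completes the proof.
\qed

\section{A Richer Approximator}\label{sec:rich}

The basis in \eqref{eq:ls} has no constant or linear terms, so one might attribute Theorem~\ref{thm:fit} to a poor fit. To test this, consider all separable quadratics in $y$. With $\chi(j)=j(j-1)$, they can be written as
\begin{equation}\label{eq:rich}
\tilde Q(x,a)=f(y_1)+g_1y_2+g_2\chi(y_2),
\end{equation}
where $f$ is a polynomial of degree at most two. Algorithms are defined as before, now with five weights.

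\begin{thm}[Accurate but destabilizing fit]\label{thm:rich}
Consider \eqref{eq:ex} with $\lambda\ge\kappa$ and with $1-\gamma$ sufficiently small in terms of $\kappa$. The mean-square error in \eqref{eq:ls} has a unique minimizer $\tilde Q$ of the form \eqref{eq:rich}, and
\[
\big(\E[(Q^*-\tilde Q)^2]\big)^{1/2}\le C(1-\gamma),\qquad\text{whereas}\qquad\E Q^*\ge c/(1-\gamma).
\]
Nevertheless, $\tilde Q(x,2)<\tilde Q(x,1)$ whenever $x_2\ge1$. For every algorithm and every temperature, $x_2(t)/t\to\lambda-\mu$ almost surely on the event that the weights converge to those of $\tilde Q$.
\end{thm}

In this section $H$ is large, $G$ and $1/\mu$ are of order $H$, and $c\nu\le d^*\le C\nu$. All $O(\cdot)$ constants depend only on $\kappa$. We need two lemmas. The first describes $V$ near the origin and shows that the slow server is not used too rarely.

\begin{lmm}\label{lem:u}
There is a quadratic $f_0(t)=\alpha_2t^2+\alpha_1t+\alpha_0$ with $\alpha_2=\frac1{2(1-\lambda)}+O(1/H)$, $\alpha_1=O(1)$ and $\alpha_0=O(H)$, such that
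\[
V(i,0)=f_0(i+1)+O\big((1+i^3)/H\big)\qquad(0\le i\le K/2).
\]
Moreover, $P_1:=\PP(y_2=1)\ge e^{-CH}$.
\end{lmm}
\pf
Let $u(i)$ and $\tilde u(i)$ be the costs of routing every job to server~1, starting from $(i,0)$ and $(i,1)$ respectively. With $\delta=(1-\lambda)/(1+\lambda)$,
\begin{equation}\label{eq:u}
u(0)=1/\lambda+\gamma u(1),\qquad(1+\lambda)u(i)=i-\delta+\gamma\lambda u(i+1)+\gamma u(i-1)\quad(i\ge1).
\end{equation}
Let $\zeta=e^{-\tau}\in(0,1)$ solve $\gamma(\lambda\zeta+1/\zeta)=1+\lambda$. By substitution and Lemma~\ref{lem:comp},
\[
u(i)=\frac{Hi-\delta H^2}{1+\lambda}+\beta\zeta^i,\qquad
\beta(1-\gamma\zeta)=\frac1\lambda+\frac{(\gamma+\delta)H}{1+\lambda}.
\]
Here $\tau=1/(\delta H)+O(H^{-2})$, and so $\beta=\delta H^2/(1+\lambda)+O(H)$. Expanding $e^{-\tau i}$ to second order gives $u(i)=f_0(i+1)+O(i^3/H)$, with $f_0$ as stated.

Let $K^*$ be the least $i$ with $D(i,0)<0$. By Proposition~\ref{prp:thr}, $K\le K^*<\infty$. For $i<K^*$, the function $V(\cdot,0)$ also satisfies \eqref{eq:u}. The function $\lambda^{-i}+G$ satisfies the homogeneous form of \eqref{eq:u} with ``$\ge$'' in place of ``$=$''. Comparison on $0\le i\le K^*$ gives $u(i)-V(i,0)\le u(K^*)\lambda^{K^*}(\lambda^{-i}+G)$. Since $u(K^*)\le CHK^*$ and $K^*\ge cH$,
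\begin{equation}\label{eq:uV}
0\le u(i)-V(i,0)\le Ce^{-cH}\qquad(0\le i\le K^*/2).
\end{equation}
This proves the first claim.

We next show that $K^*\le CH$. The difference $\phi=\tilde u-u$ satisfies
\[
\Lb\phi(i)\le1+\gamma\lambda\phi(i+1)+S_1\phi(i).
\]
The function $H/(1+\lambda+\eta\lambda)+G\zeta^i$ satisfies the opposite inequality. For $i\ge1$ this follows from $\Lb-\gamma(1+\lambda)=(1+\lambda+\eta\lambda)/H$. For $i=0$ it follows from monotonicity and $\lambda(1-\gamma)G=1$. Hence
\[
V(i,1)-u(i+1)\le\frac H{1+\lambda+\eta\lambda}-\frac H{1+\lambda}+\big(G+\beta(1-\zeta)\big)\zeta^i\le-cH+CH\zeta^i .
\]
For a large constant $C_1$ and $i=\lceil C_1H\rceil$, the right side is at most $-cH/2$. If $i+1\le K^*/2$, then \eqref{eq:uV} would give $D(i,0)<0$, contrary to the definition of $K^*$. So $K^*\le CH$.

From the empty state, the next $K^*$ transitions are all arrivals with probability at least $(\lambda/2)^{K^*}$. In that case $y_2=1$ at one of the $K^*+1$ epochs involved. By stationarity, $(K^*+1)P_1\ge(\kappa/4)(\lambda/2)^{K^*}$, which gives the second claim.
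\qed

The second lemma shows that the fast queue is much longer than $H$, on average, when the slow server holds two or more jobs.

\begin{lmm}\label{lem:chi}
$\E[\chi(y_2)y_1^2]\ge cH^2L^2\,\E[\chi(y_2)^2]$.
\end{lmm}
\pf
Let $\Phi(j)=\sum_{l=0}^j\chi(l)\le j\chi(j)$ and $F(x)=x_1^2\Phi(x_2)$. Then
\[
\mathcal LF(x)\ge\lambda\pi^*(2|x)x_1^2\chi(x_2+1)-\mu x_1^2\chi(x_2)-2x_1x_2\chi(x_2).
\]
Put $X=\E_\nu[\chi(x_2)K_{x_2}^2;x_2\ge2]$ and $Y=\E_\nu[\chi(x_2)x_1^2]$. By \eqref{eq:y} and \eqref{eq:cut}, the first term on the right has mean at least $\mu X$. Since $j/\mu\le CK_j$, the Cauchy--Schwarz inequality gives $X\le Y+C\sqrt{XY}$. Thus $Y\ge cX$.

For $j\ge2$ we have $K_j^2\ge cH^2L^2\chi(j)$. Passing from $\nu$ to $d^*$, we get
\[
cH^2L^2\,\E[\chi(x_2)^2]\le\E[\chi(x_2)x_1^2]\le\E[\chi(y_2)y_1^2].
\]
This controls the part of $\E[\chi(y_2)^2]$ on $\{a=1\}$, where $y_2=x_2$. On $\{a=2\}$, the required inequality holds pointwise by \eqref{eq:y}.
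\qed

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:rich}:}
Each of $y=(1,0),(2,0),(3,0)$ has probability at least $c$, because $d^*(0)\ge\kappa/4$, $\lambda\ge\kappa$ and $K>2$. The events $y_2=1$ and $y_2=2$ have positive probability. So the five basis functions are linearly independent under $\PP$, and the minimizer is unique.

By \eqref{eq:tails}, the complement of $\{x_2=0,\ x_1\le K/2\}$ has probability at most $Ce^{-cH}$. The fourth moments of $V(x)$ and $f_0(y_1)$ are $O(H^4)$. Lemma~\ref{lem:u} and the Cauchy--Schwarz inequality then show that $f_0(y_1)$ has root-mean-square error $O(1/H)$. The minimizer does at least as well. The bound $\E Q^*=\E V\ge\kappa G/4$ was obtained in Section~\ref{sub:sign}.

By the triangle inequality, $f-f_0=O(1/H)$ at the points $1,2,3$. Hence all coefficients of $f-f_0$ are $O(1/H)$. In particular, the leading coefficient of $f$ is at least $1/4$, and $f(t+1)-f(t)\ge-C$ for $t\ge0$. By \eqref{eq:V}, the residual $R=V(x)-f(y_1)$ satisfies, on $\{y_2\ge1\}$,
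\begin{equation}\label{eq:R}
|R|\le CH(y_1+y_2)+Cy_1^2,\qquad R\le CH(y_1+y_2)-y_1^2/4\le CH^2y_2-y_1^2/8 .
\end{equation}

The function $g_1y_2+g_2\chi(y_2)$ is an orthogonal projection of $R\,\I{y_2\ge1}$, and it equals $g_1$ on $\{y_2=1\}$. Therefore $g_1^2P_1\le\E[R^2;y_2\ge1]$. By \eqref{eq:tails} and Lemma~\ref{lem:u}, for a large constant $C_2$ and large $H$,
\[
\PP(y_1>C_2H\ \text{ or }\ y_2\ge2)\le C\lambda^{C_2H}+Ce^{-cHL}\le P_1^2 .
\]
By the Cauchy--Schwarz inequality, this event contributes at most $CH^2P_1$ to $\E[R^2;y_2\ge1]$. On the rest of $\{y_2\ge1\}$ we have $|R|\le CH^2$. Thus $|g_1|\le CH^2$.

Now use the normal equation for $g_2$, together with \eqref{eq:R}, Lemma~\ref{lem:chi} and $j\chi(j)\le\chi(j)^2$:
\[
g_2\,\E[\chi(y_2)^2]=\E[\chi(y_2)(R-g_1y_2)]\le(CH^2-cH^2L^2)\,\E[\chi(y_2)^2].
\]
Since $L\to\infty$, we get $g_2\le-cH^2L^2$. Consequently,
\[
\tilde Q(x,2)-\tilde Q(x,1)=g_1+2g_2x_2-\big(f(x_1+1)-f(x_1)\big)\le CH^2-cH^2L^2x_2,
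\]
which is negative for $x_2\ge1$. At $x=(0,j)$, this difference tends to $-\infty$ as $j\to\infty$, uniformly over a small neighborhood of the fitted weights. Lemma~\ref{lem:esc}, applied as in the proof of Theorem~\ref{thm:radius}(iii), gives the last claim.
\qed

\section{Conclusion}\label{sec:con}

We have exhibited two-server systems in which the least-squares fit of the optimal action values overloads the slow server. On them, no algorithm combines stable traffic with convergence to that fit, and for monomial bases of degree at least two we found the order of the best attainable radius. At fixed load and with $\gamma$ near one, even a nearly exact separable quadratic fit is destabilizing. A joint convergence theorem valid for all stabilizable systems must therefore keep a positive radius, change the target, or change the way the fit is turned into a policy.

Our bounds concern the least-squares target by which \cite{wzj,wyzj} define convergence. They do not exclude convergence of SGS to some other stabilizing point. Two questions remain: (i) whether complete polynomial bases of every degree admit a destabilizing example, and (ii) which weightings of the squared error guarantee a stabilizing fit.

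\end{document}
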